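\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lx}{\mathsf{x}}

\title{The Last Success Problem with Samples from the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the last success problem, one tries to stop on the last success in a sequence of independent Bernoulli trials. When the success probabilities are unknown, earlier work supplies independent samples of each trial. We instead let each trial be today's value of an arbitrary stationary binary time series, and let the samples be past values of that series. Different trials remain independent, but no mixing or ergodicity is assumed. When a success is certain to occur, we show that the best winning probability that the preceding $m$ days guarantee is exactly $(m/(m+1))^{m+1}$, and that independent samples guarantee no more. We also determine the exact guarantee when several successes may be selected. The choice of days, however, is crucial. With one selection, a set of $m$ days attains the guarantee above if and only if it forms an arithmetic progression together with today. Moreover, for a nonconstant integer polynomial $P$ that is positive on the positive integers, the guarantee from samples taken $P(1),\dots,P(m)$ days ago tends to $1/e$ if and only if $P$ has a root modulo every positive integer.
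\end{abstract}

\section{Introduction}
A commuter drives along the same street every morning and wants the free parking space closest to her office. She cannot turn back, but she has a record of which spaces were free on each of the last $m$ mornings. These records are far from independent. One space is blocked for a month, another is taken every Tuesday, and the car that stood in a third space yesterday is probably still there. How much is such a record worth?

Her task is an instance of the \emph{last success problem}~\cite{HK92,B00}. Independent Bernoulli trials $X_1,\dots,X_n$ are revealed in order, and the player \emph{wins} by stopping on the last trial with $X_i=1$. For known success probabilities $p_1,\dots,p_n$, Bruss~\cite{B00} found an optimal policy, which takes the first success from a fixed index on. It wins with probability at least $1/e$ if the sum of the odds $R=\sum_i p_i/(1-p_i)$ is at least one~\cite{B03}.

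Yoshinaga and Kawase~\cite{YK23} replaced the knowledge of $p_i$ by $m$ independent samples of each trial, with previous drives along the street as their motivation. For instances in which a success is certain, the following is known.

\begin{thm}[Nuti and Vondr\'ak~\cite{NV23}; Yoshinaga and Kawase~\cite{YK23}]\label{thm:known}
Suppose that $m$ independent samples of each trial are given and that a success occurs with probability one. The best winning probability that can be guaranteed is $1/4$ for $m=1$. For general $m$, it is at least $1/e-O(m^{-1/4})$ and strictly less than $1/e$.
\end{thm}

The proofs of the positive statements either exchange a sample with the actual outcome or use concentration over the $m$ samples. Neither tool is available for the commuter's record once $m\ge2$. In this paper, we keep the independence of different trials and assume only that the history of each trial is \emph{stationary}. The law of the history is unknown and may differ from trial to trial. A new question then arises that has no meaning for independent samples: on which days should the samples have been taken?

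\paragraph*{Our Contributions}
We first observe that the dependence cannot be ignored. There are stationary instances with a certain success on which the winning probability of the multiple sample policy of~\cite{YK23} tends to about $0.302$, rather than $1/e$, as $m$ grows (Proposition~\ref{prop:fail}).

Nevertheless, dependence has no cost in the worst case if the samples come from the $m$ preceding days. We give an explicit randomized policy that wins with probability at least
\[
\left(\frac{m}{m+1}\right)^{m+1}\cdot\Pr[\text{some trial is a success}]
\]
on every stationary instance (Theorem~\ref{thm:single}). The constant is best possible, even if the samples are independent and a success is certain (Theorem~\ref{thm:upper}). It equals $1/e-(1+o(1))/(2em)$, so this also closes the gap in Theorem~\ref{thm:known}. The policy uses the dates of the sample successes as well as their number.

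The same holds if up to $r$ successes may be selected. When a success is certain, the optimal guarantee is the value of a simple coin game, and it is the same for stationary and for independent samples (Theorems~\ref{thm:multi} and~\ref{thm:upper}). For $r=1,2,3$, it is $1/4$, $7/16$, $9/16$ when $m=1$, and $8/27$, $40/81$, $1384/2187$ when $m=2$. The main tool is an online procedure that turns arbitrary stationary histories into a sequence of \emph{exactly} independent coin tosses (Lemmas~\ref{lem:word} and~\ref{lem:coins}).

We then consider samples taken $d$ days ago for $d$ in a set $D$. The following guarantees are for one selection and a certain success.
\begin{itemize}
\item A set of $m$ days is as good as $m$ independent samples if and only if $D=\{b,2b,\dots,mb\}$ for some $b$ (Theorem~\ref{thm:AP}).
\item The days $\{b,b+1,\dots,kb\}$ are worth exactly $k$ independent samples. Thus, losing only yesterday's entry of a record of $2k$ days halves its worth. The days $\{1,2,4,\dots,2^{m-1}\}$ are worth exactly two samples for every $m\ge 2$ (Theorem~\ref{thm:stale}).
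\item Let $P$ be a nonconstant integer polynomial that is positive on the positive integers. The guarantee of $\{P(1),\dots,P(m)\}$ tends to $1/e$ if and only if $P$ has a root modulo every positive integer (Theorem~\ref{thm:poly}). For example, the days $k^2$ approach $1/e$, whereas the days $k^2+1$ never guarantee more than $8/27$.
\end{itemize}
In the positive case of the last result, which includes consecutive days, we prove more. A number of samples depending only on $P$ and $\epsilon$ suffices to come within $\epsilon$ of Bruss's policy on every instance, whatever $n$ and $R$ are. We do not determine the exact optimal guarantee under a finite lower bound on $R$, nor for an arbitrary set $D$.

\subsection{Related work}
Stopping problems with samples have been studied intensively since the work of Azar et al.~\cite{AKW14}; see, e.g., \cite{CDFS19,RWW20,NV23}. Harada et al.~\cite{HKS25} study repeated play, including the last success problem, with independent rounds. The lower bound of $1/4$ in~\cite{NV23} needs only that the sample and the actual value are exchangeable. Two consecutive terms of a stationary binary process are exchangeable, so the case $m=r=1$ of our model is essentially covered there. Three consecutive terms need not be exchangeable.

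Correa et al.~\cite{CCFOT21} study a secretary problem in which each element of an adversarial sequence is independently revealed in advance with probability $\rho$. They prove that the optimal guarantee is $\max_k k(1-\rho)\rho^k$, which is our constant for $\rho=m/(m+1)$. Our coin game is a version of their \emph{last zero problem} with several selections. Our upper bound reduces to this game by the Ramsey argument of Moran et al.~\cite{MSM85}, as is common in this area~\cite{CDFS19,CCFOT21}. In their model the coins are independent by assumption, whereas we have to construct them.

For known probabilities, multiple selections are treated in~\cite{AKM10,MA16,A26}. Matsui and Ano~\cite{MA16} obtain the sharp bounds $e^{-1}+e^{-3/2}$, $e^{-1}+e^{-3/2}+e^{-47/24}$, and so on, by subdividing trials. Their subdivision uses $p_i$, and Lemma~\ref{lem:word} can be viewed as a substitute for it. Hsiau and Yang~\cite{HY02} allow known Markov dependence along the sequence of trials, and Paindaveine~\cite{P26} studies identical unknown probabilities without samples.

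Forecasting a stationary binary series from its past is a classical subject; see~\cite{MW03}. We need guarantees for a fixed window that are uniform over all laws. Our basic identity is a discrete form of the Palm--Khinchin equations~\cite{DV03}. The condition on $P$ is the one that characterizes the polynomials for which the Furstenberg--S\'ark\"ozy theorem holds~\cite{F77,S78,KM78}, and we borrow the spectral argument from that theory.

\section{Preliminaries}
\subsection{Model}
Write $[n]=\{1,\dots,n\}$. An \emph{instance} consists of $n$ mutually independent stationary processes $Z_i=(Z_i(t))_{t\in\Z}$ with values in $\{0,1\}$. Today is day $0$. The outcome of trial $i$ is $X_i=Z_i(0)$, and we put $p_i=\Pr[X_i=1]$. A \emph{schedule} is a finite nonempty set $D$ of positive integers, and the samples of trial $i$ form the vector $Y_i=(Z_i(-d))_{d\in D}$.

A (randomized) policy knows $n$ and $D$ and sees $Y_1,\dots,Y_n$ in advance. It then observes $X_1,\dots,X_n$ in order and may \emph{select} up to $r$ successes, each at the moment it is observed. It wins if the last success is among those selected, and it loses if there is no success. The case $r=1$ is the usual stopping problem. The model of~\cite{YK23} is the case where each $Z_i$ is i.i.d.\ over the days, which we refer to as \emph{independent samples}.

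Let $Q=\prod_{i}(1-p_i)$ be the probability that there is no success. We define $V_r(D)$ as the supremum, over policies, of the infimum of the winning probability over all instances with $Q=0$. The condition $Q=0$ is the case $R=\infty$ of~\cite{YK23}. Our lower bounds for consecutive days hold for all instances with an additional factor $1-Q$, which is at least $R/(1+R)$ by \cite[Lemma~1]{YK23}.

When $D=[m]$, we write
\[
S_{i,j}=\sum_{d=1}^{j}Z_i(-d)\quad(0\le j\le m),\qquad S_i=S_{i,m},\qquad T_i=\sum_{l>i}S_l\quad(0\le i\le n).
\]
Thus, $S_{i,j}$ counts the successes of trial $i$ in the latest $j$ days, and $T_i$ counts the sample successes of all later trials. When we discuss a single process $Z$, we drop the index $i$ and write $X$, $S_j$, and $S=S_m$.

\subsection{Basic observation}
The multiple sample policy of~\cite{YK23} works as follows. Let $\hat Q_i$ be the fraction of the $m$ days on which trials $i,\dots,n$ all fail, with $\hat Q_{n+1}=1$, and let $\epsilon=(e/m)^{1/4}$. The policy takes the first success from the index $\hat\imath=\min\{i\in[n]\mid \hat Q_{i+1}\ge 1/e+\epsilon\}$ on. One periodic trial is enough to mislead it.

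\begin{prop}\label{prop:fail}
For $D=[m]$ with $m=3L$, there are instances with $Q=0$ on which the winning probability of this policy tends to $\frac{3}{8e}\bigl(3-2\ln\frac32\bigr)\approx0.302$ as $L\to\infty$.
\end{prop}
\begin{proof}
Let $\gamma=3/(2e)$. Trial $1$ always succeeds. Trial $2$ periodically repeats $L$ successes followed by $3L$ failures, with a uniformly random phase. It is followed by $m$ trials that are i.i.d.\ over the days and each fail with probability $\gamma^{1/m}$. On a given day, these $m$ trials contain no success with probability $\gamma$, and exactly one success with probability tending to $\gamma\ln(1/\gamma)$. By Chebyshev's inequality, $\hat Q_3=\gamma$ and $\hat Q_2=\gamma(1-S_2/m)=1/e+\gamma(L-S_2)/m$ up to errors of order $m^{-1/2}$ in probability.

For $2L+1$ of the $4L$ phases, we have $X_2=0$ and $S_2=L$. Then $\hat\imath=2$ with probability $1-o(1)$, and the policy wins if exactly one of the last $m$ trials succeeds. Among the remaining phases, $L$ have $X_2=1$ and $L-1$ have $X_2=0$, and in each group $S_2$ takes distinct values below $L$. All but $o(L)$ of these phases satisfy $L-S_2\ge m^{4/5}$, so that $\hat\imath=1$ with probability $1-o(1)$. The policy then wins if no later trial succeeds. Hence, the limit is $\frac12\gamma\ln(1/\gamma)+\frac14\gamma$.
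\end{proof}

Our policies for consecutive days use stationarity only through the next identity.

\begin{lemma}\label{lem:palm}
For every stationary binary process and every function $\varphi$ from $\{0,\dots,m\}$ to a real vector space,
\[
\E\Bigl[X\sum_{j=0}^{m-1}\bigl(\varphi(S_j)-\varphi(S_j+1)\bigr)\Bigr]=\varphi(0)-\E[\varphi(S)].
\]
\end{lemma}
\begin{proof}
We have $X(\varphi(S_j)-\varphi(S_j+1))=\varphi(S_j)-\varphi(S_j+X)$. The variable $S_j+X$ is a sum over $j+1$ consecutive days, so it has the same law as $S_{j+1}$. The expectations therefore telescope.
\end{proof}

We also use systematic sampling~\cite{M49} to round fractional selections online.

\begin{lemma}\label{lem:round}
Suppose that numbers $\xi_1,\xi_2,\ldots\in[0,1]$ with sum at most $r$ are revealed one by one. One can select at most $r$ indices online so that each $i$ is selected with probability $\xi_i$.
\end{lemma}
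\begin{proof}
Draw $U$ uniformly from $[0,1)$, and select $i$ if $[\xi_1+\dots+\xi_{i-1},\,\xi_1+\dots+\xi_i)$ meets $U+\Z$.
\end{proof}

\subsection{A coin game}
Let $0<\delta<1$ and $\rho=1-\delta$. A coin shows the letter $\lx$ with probability $\delta$ and the letter $\ls$ with probability $\rho$. In the \emph{coin game with $K$ rounds}, the coin is tossed until the $K$th $\ls$ appears, and each $\ls$ ends a round. The player knows $K$, may select up to $r$ letters $\lx$ online, and wins if she selects the last $\lx$. One should think of $\lx$ as a success today and of $\ls$ as a success in the samples.

Let $W_{r,K}$ be the optimal winning probability, with $W_{0,K}=W_{r,0}=0$. An $\lx$ in the first round is the last one with probability $\rho^K$. Hence $W_{r,K}=\rho W_{r,K-1}+\delta\max\{W_{r,K},\,\rho^K+W_{r-1,K}\}$, that is,
\begin{equation}\label{eq:dp}
W_{r,K}=\max\bigl\{W_{r,K-1},\ \rho W_{r,K-1}+\delta(\rho^K+W_{r-1,K})\bigr\},
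\end{equation}
and there is an optimal deterministic policy. We define $W_r(\delta)=\sup_K W_{r,K}$.

\begin{lemma}\label{lem:game}
The supremum defining $W_r(\delta)$ is attained, and $W_r$ is continuous on $(0,1)$. Moreover, $W_1(\delta)=\max_{k\ge1}k\delta\rho^k$ is strictly decreasing in $\delta$, and $W_1(1/(m+1))=(m/(m+1))^{m+1}$.
\end{lemma}
\begin{proof}
In a game with more than $K$ rounds, the last $K$ rounds contain no $\lx$ with probability $\rho^K$. Thus $W_{r,K}\le W_r(\delta)\le W_{r,K}+\rho^K$, and $W_r$ is a locally uniform limit of continuous functions.

We prove attainment by induction on $r$. Take a deterministic policy with $r-1$ selections that attains $W_{r-1}(\delta)$. If the game starts with $r$ letters $\lx$, the policy passes over one of them, and this letter is the last $\lx$ with positive probability. An additional selection can be spent on it, so $W_r(\delta)>W_{r-1}(\delta)$. For all large $K$, we therefore have $\rho^K+W_{r-1,K}<W_{r,K-1}$, and \eqref{eq:dp} gives $W_{r,K}=W_{r,K-1}$.

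Let $f(k)=k\delta\rho^k$. Then $f(k)=\rho f(k-1)+\delta\rho^k$, and $f(k)\ge f(k-1)$ if and only if $k\le1/\delta$. Induction in \eqref{eq:dp} gives $W_{1,K}=\max_{k\le K}f(k)$. For $1/(k+1)\le\delta\le1/k$, we obtain $W_1(\delta)=k\delta(1-\delta)^k$, which is strictly decreasing on this interval.
\end{proof}

\section{Consecutive sample model}
This section shows that $V_r([m])=W_r(1/(m+1))$. In Sections~\ref{sec:single} and~\ref{sec:multi}, we fix $D=[m]$, $\delta=1/(m+1)$, and $\rho=m/(m+1)$.

\subsection{A single selection}\label{sec:single}
We begin by identifying selection probabilities that suffice to win. Given a nonnegative sequence $\beta_0,\beta_1,\dots$ with finitely many nonzero terms, define
\begin{equation}\label{eq:uB}
u_t=\delta\sum_{k\ge0}\rho^k\beta_{t+k}
\qquad\text{and}\qquad
B_i=\frac1m\sum_{j=0}^{m-1}\beta_{T_i+S_{i,j}}.
\end{equation}
In our applications, $\beta_t$ is the probability that a policy for the coin game selects an $\lx$ when $t$ further letters $\ls$ precede the end of the game, not counting the $\ls$ that ends it.

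\begin{lemma}\label{lem:win}
Suppose that $u_0\ge u_1\ge\cdots$, and that a policy selects each trial $i$ with probability at least $X_iB_i$ conditionally on $Z_i,\dots,Z_n$. Then it wins with probability at least $u_0(1-Q)$.
\end{lemma}
\begin{proof}
From $u_t=\delta\beta_t+\rho u_{t+1}$, we get $\beta_t=u_t+m(u_t-u_{t+1})$. Consider one stationary process and fix $t\ge0$. Lemma~\ref{lem:palm} with $\varphi(a)=u_{t+a}$ yields
\[
\E\Bigl[\frac Xm\sum_{j=0}^{m-1}\beta_{t+S_j}\Bigr]
=\E\Bigl[\frac Xm\sum_{j=0}^{m-1}u_{t+S_j}\Bigr]+u_t-\E[u_{t+S}]
\ge u_t-\E[(1-X)u_{t+S}],
\]
where the inequality holds because $S_j\le S$ and $u$ is nonincreasing.

Let $F_i=\prod_{l>i}(1-X_l)$. The pair $(F_i,T_i)$ is independent of $Z_i$, and we have $F_{i-1}=F_i(1-X_i)$ and $T_{i-1}=T_i+S_i$. Applying the inequality to $Z_i$ with $t=T_i$ gives
\[
\E[F_iX_iB_i]\ge\E[F_iu_{T_i}]-\E[F_{i-1}u_{T_{i-1}}].
\]
The winning probability is at least the sum of the left-hand sides over $i\in[n]$. Hence, it is at least $u_0-\E[F_0u_{T_0}]\ge u_0(1-Q)$.
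\end{proof}

Now let $v_t=\rho^{\max\{m-t,0\}}$ and $\beta_t=v_t\one[t<m]$. Our policy stops at a success $i$, if it has not stopped before, with probability
\begin{equation}\label{eq:policy}
a_i=\frac{B_i}{v_{T_i+S_i}}
=\frac1m\sum_{\substack{0\le j<m\\ T_i+S_{i,j}<m}}\rho^{\min\{m,\,T_i+S_i\}-T_i-S_{i,j}}.
\end{equation}
Each term of the last sum is at most one, so $a_i\le1$. The policy never stops while $m$ or more sample successes lie ahead. Otherwise, it always stops at a success with no sample successes of its own. For the other successes, the probability depends on when their sample successes occurred. For $m=1$, this is the FLSR policy that~\cite{YK23} derives from~\cite{NV23}. Dividing a target probability by a bound on the probability of still being in play is a familiar device in online selection; see, e.g., \cite{A14}.

\begin{thm}\label{thm:single}
For $D=[m]$, the policy \eqref{eq:policy} wins with probability at least $\bigl(\frac m{m+1}\bigr)^{m+1}(1-Q)$ on every instance.
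\end{thm}
\begin{proof}
We claim that, conditionally on $Z_{i+1},\dots,Z_n$, the policy passes trials $1,\dots,i$ without stopping with probability at least $v_{T_i}$. This is clear for $i=0$. Assume it for $i-1$. Conditionally on $Z_i,\dots,Z_n$, the policy then passes trials $1,\dots,i$ with probability at least
\[
v_{T_i+S_i}(1-X_ia_i)=v_{T_i+S_i}-X_iB_i.
\]
We have $v_{t+1}-v_t=\beta_t/m$ for all $t\ge0$. By Lemma~\ref{lem:palm} with $\varphi(a)=v_{T_i+a}$, the average of the right-hand side over $Z_i$ is exactly $v_{T_i}$. This proves the claim.

Consequently, the policy selects $i$ with probability at least $v_{T_i+S_i}X_ia_i=X_iB_i$ conditionally on $Z_i,\dots,Z_n$. By \eqref{eq:uB}, we have $u_t=(m-t)\delta\rho^{m-t}$ for $t\le m$ and $u_t=0$ for $t>m$. This sequence is nonincreasing, and $u_0=\rho^{m+1}$. Lemma~\ref{lem:win} completes the proof.
\end{proof}

\subsection{Multiple selections}\label{sec:multi}
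With several selections, a lower bound on the probability of being in play no longer suffices. We instead simulate the coin game exactly.

\begin{thm}\label{thm:multi}
For $D=[m]$ and every $r\ge1$, there is a policy with $r$ selections that wins with probability at least $W_r(1/(m+1))\cdot(1-Q)$ on every instance.
\end{thm}

Let $\Omega$ be a random word that is infinite to the left, whose letters are independent tosses of the coin. We write concatenation as juxtaposition. For $a\ge0$, let $G_a$ be the law of $\Omega\ls^a$, and let $H_a$ be the law of $\Omega\lx\ls^a$. Conditioning on the last letter of $\Omega$ gives
\begin{equation}\label{eq:GH}
G_a=\rho G_{a+1}+\delta H_a,\qquad\text{or equivalently}\qquad H_a-G_a=m(G_a-G_{a+1}).
\end{equation}
We will encode a failure with $S$ sample successes by the word $\ls^S$. The next lemma provides the encoding of a success.

\begin{lemma}\label{lem:word}
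Fix a sample vector $y\in\{0,1\}^m$ with partial sums $S_0,\dots,S_m=S$. There is a random finite word $w(y)$, independent of $\Omega$, such that
\begin{enumerate}
\item[(i)] $w(y)$ contains exactly $S$ letters $\ls$;
\item[(ii)] the law of $\Omega w(y)$ is $G_S+\frac1m\sum_{j=0}^{m-1}(H_{S_j}-G_{S_j})$;
\item[(iii)] the expected number of letters $\lx$ in $w(y)$ is one.
\end{enumerate}
\end{lemma}
\begin{proof}
Iterating \eqref{eq:GH} gives $G_b=\sum_{a=b}^{S-1}\delta\rho^{a-b}H_a+\rho^{S-b}G_S$ for $b\le S$. Hence, the signed measure in (ii) equals $\pi_*G_S+\sum_{a=0}^S\pi_aH_a$, where
\[
\pi_*=1-\frac1m\sum_{j=0}^{m-1}\rho^{S-S_j},\qquad
\pi_a=\frac1m\sum_{j=0}^{m-1}\Bigl(\one[S_j=a]-\delta\rho^{a-S_j}\one[S_j\le a<S]\Bigr).
\]
Clearly $\pi_*\ge0$ and $\pi_S\ge0$. If $a<S$, then $S_j=a$ for at least one $j\le m-1$, because the partial sums go from $0$ to $S$ in steps of size at most one. Therefore, $\pi_a\ge1/m-\delta>0$. The coefficients sum to one since the measure has total mass one.

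For $0\le a\le S$, let $\nu_a$ be the suffix of an independent copy of $\Omega$ that starts at its $(S-a)$th last $\ls$, where $\nu_S$ is empty. Reading from right to left shows that $\Omega\nu_a$ has the same law as $\Omega$. Let $w(y)$ be $\ls^S$ with probability $\pi_*$ and $\nu_a\lx\ls^a$ with probability $\pi_a$. Then (i) and (ii) hold.

For (iii), let $\psi$ count the letters $\lx$ to the right of the $(S+1)$st last $\ls$. The number of letters $\lx$ in $w(y)$ is $\psi(\Omega w(y))-\psi(\Omega\ls^S)$. For each $a\le S$, the mean of $\psi$ under $H_a$ exceeds its finite mean under $G_a$ by one. Thus, (iii) follows from (ii).
\end{proof}

Draw $\Omega_0$ with the law of $\Omega$, independently of the instance. For $i\in[n]$, let $\Omega_i=\Omega_{i-1}w_i$, where $w_i=\ls^{S_i}$ if $X_i=0$, and $w_i$ is a fresh draw of $w(Y_i)$ if $X_i=1$.

\begin{lemma}\label{lem:coins}
For every instance and every $i$, the word $\Omega_i$ has the law of $\Omega$ and is independent of $Z_{i+1},\dots,Z_n$.
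\end{lemma}
\begin{proof}
The independence follows from the construction. Suppose that $\Omega_{i-1}$ has the law $G_0$. By Lemma~\ref{lem:word} and \eqref{eq:GH}, the law of $\Omega_i$ is
\[
\E\Bigl[G_{S_i}+X_i\sum_{j=0}^{m-1}\bigl(G_{S_{i,j}}-G_{S_{i,j}+1}\bigr)\Bigr].
\]
This equals $G_0$ by Lemma~\ref{lem:palm} with $\varphi(a)=G_a$.
\end{proof}

The word $w_i$ may contain no $\lx$ or several of them, so we cannot simply copy the decisions of a player of the coin game. We copy their expectations instead.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Choose $K$ with $W_{r,K}=W_r(\delta)$ and an optimal deterministic policy $\mathcal P$ for the game with $K$ rounds. For a left-infinite word $\omega$ with infinitely many letters $\ls$, we run $\mathcal P$ on the part of $\omega\ls^t$ after its $K$th last $\ls$. We omit the $\ls$ that ends the game, since it plays no role. Let $c_t(\omega)\in\{0,\dots,r\}$ be the number of selections. As $\mathcal P$ is online, it selects the same letters of $\omega$ if $\ls^t$ is replaced by any finite word with exactly $t$ letters $\ls$. Put
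\[
\beta_t=\E[c_t(\Omega\lx)-c_t(\Omega)],
\]
which lies in $[0,1]$ and vanishes for $t\ge K$. Define $u_t$ and $B_i$ by \eqref{eq:uB}.

We first check that $u$ is nonincreasing. Number the rounds $K-1,\dots,1,0$ in order of time. The word $\Omega$ ends in $\lx\ls^k$ with probability $\delta\rho^k$. Hence, $u_t$ is the probability that, at the end of round $t$, the most recent $\lx$ exists and has been selected. In particular, $u_0=W_r(\delta)$. Suppose that $u_t<u_{t+1}$ for some $t$, which implies $t\le K-2$. In the game with $K-1$ rounds, a player can run $\mathcal P$ while simulating round $t$ privately and ignoring the selections made in that round. She wins with probability
\[
\delta\sum_{k<t}\rho^k\beta_k+\rho^tu_{t+1}>\delta\sum_{k<t}\rho^k\beta_k+\rho^tu_t=u_0,
\]
which contradicts the definition of $W_r(\delta)$.

Next, we define our policy. Let $C_i=c_{T_i}(\Omega_i)-c_{T_{i-1}}(\Omega_{i-1})$. By Lemma~\ref{lem:word}(i), this is the number of letters of $w_i$ that $\mathcal P$ selects when run on $\Omega_n$. Thus, $\sum_iC_i\le r$. Let $\xi_i$ be the expectation of $C_i$ over $\Omega_0$ and the random choices of the words, with all samples and outcomes held fixed. It is a function of the samples and of $X_1,\dots,X_i$ that does not depend on the law of the instance. We have $\sum_i\xi_i\le r$, and $0\le\xi_i\le X_i$ by Lemma~\ref{lem:word}(iii). Our policy applies Lemma~\ref{lem:round} to $\xi_1,\dots,\xi_n$.

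Finally, condition on $Z_i,\dots,Z_n$ and suppose that $X_i=1$. By Lemma~\ref{lem:coins}, the word $\Omega_{i-1}$ still has the law of $\Omega$. We have $C_i=c_{T_i}(\Omega_{i-1}w_i)-c_{T_i}(\Omega_{i-1}\ls^{S_i})$, and the mean of $c_t$ under $H_a$ exceeds its mean under $G_a$ by $\beta_{t+a}$. Lemma~\ref{lem:word}(ii) therefore shows that the conditional mean of $C_i$, and hence of $\xi_i$, is $B_i$. The theorem follows from Lemma~\ref{lem:win}.
\end{proof}

\subsection{Upper bound}
We prove the upper bound for a general schedule, since we need it again in Section~\ref{sec:general}. For a set $A$ of residues modulo $q$, let $A+D=\{a+d\bmod q\mid a\in A,\ d\in D\}$.

\begin{thm}\label{thm:upper}
Let $D$ be a schedule and let $r\ge1$.
\begin{enumerate}
\item[(i)] We have $V_r(D)\le W_r(1/(|D|+1))$, even if only instances with independent samples are allowed.
\item[(ii)] If $A\subseteq\Z/q\Z$ is nonempty and disjoint from $A+D$, then $V_r(D)\le W_r\bigl(\frac{|A|}{|A|+|A+D|}\bigr)$.
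\end{enumerate}
\end{thm}

Fix $\delta\in(0,1)$, $\rho=1-\delta$, and a distribution $\lambda$ on the nonzero vectors in $\{0,1\}^D$. For $0<a<1$, let $\mu_a$ be the following law of an outcome $X$ and a sample vector $Y$. With probability $\delta a$, we have $X=1$ and $Y=0$, and we say that the trial shows $\lx$. With probability $\rho a$, we have $X=0$ and $Y$ is drawn from $\lambda$, and we say that the trial shows $\ls$. Otherwise, $X=0$ and $Y=0$.

\begin{lemma}\label{lem:ramsey}
Suppose that, for every sufficiently small $a$, there is a stationary process $Z^a$ whose pair $(X,Y)$ is within total variation distance $a^2$ of $\mu_a$. Then $V_r(D)\le W_r(\delta)$, even for instances in which every trial is constant or a copy of some $Z^a$.
\end{lemma}
\begin{proof}
Fix a policy and $\epsilon>0$. By Lemma~\ref{lem:game}, there is $z\in(0,1)$ with $W_r(\delta z)\le W_r(\delta)+\epsilon$ and $(1-z)/(1-\rho z)\le\epsilon$. Let $L$ be geometric with $\Pr[L=\ell]=(1-z)z^\ell$ for $\ell\ge0$. Choose an integer $b$ with $\Pr[L>b]\le\epsilon$ and a small $a$ with $a\E[L]\le\epsilon$. Let $N$ be geometric on $\{0,1,\dots\}$ with mean $\E[L]/a$. A binomial variable with parameters $N$ and $a$ then has the law of $L$. Choose an integer $h\ge2b$ with $\Pr[N>h]\le\epsilon$, and take $n$ sufficiently large.

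We first find $h$ positions that the policy can distinguish only by their order. Let $I=\{i_1<\dots<i_\ell\}\subseteq\{2,\dots,n\}$ and $w\in\{\ls,\lx\}^\ell$. Consider the input in which trial $1$ is constantly $1$, each trial $i_j$ shows $w_j$, and all other trials are constantly $0$. Let $f_j(I,w)$ be the probability that the policy selects $i_j$, averaged over the independent draws from $\lambda$. Color $I$ by the vector $(\lfloor f_j(I,w)/\epsilon\rfloor)_{j,w}$. By Ramsey's theorem, applied for $\ell=1,\dots,b$ in turn, there is a set $J$ of size $h$ all of whose $\ell$-subsets have the same color, for each $\ell\le b$. We may therefore define $\bar f_j(w)=\epsilon\lfloor f_j(I,w)/\epsilon\rfloor$ for $|w|\le b$, using any $I\subseteq J$.

The value $\bar f_j(w)$ depends only on $w_1\cdots w_j$ and the number $t$ of later letters $\ls$. Indeed, consider two words of length at most $b$ that agree in these data. Since $h\ge2b$, they can be placed in $J$ so that their first $j$ letters and all their letters $\ls$ occupy the same positions. The policy then has the same information when it reaches the $j$th letter.

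This gives a policy for the coin game with any number of rounds. To an $\lx$ in position $j$ with $t$ letters $\ls$ still to come (again omitting the final one), assign the fraction $\bar f_j(w_1\cdots w_j\ls^t)$ if $j+t\le b$, and zero otherwise. The quantity $j+t$ is nondecreasing along a word. If $j$ is the last position of an $\lx$ with $j+t\le b$, all nonzero fractions are thus values of $\bar f$ on the single word $w_1\cdots w_j\ls^t$. Their sum is at most $r$, so Lemma~\ref{lem:round} applies.

Now consider the following random instance. Trial $1$ is constantly $1$, the first $\min\{N,h\}$ trials of $J$ are copies of $Z^a$, and the others are constantly $0$. Replacing the law of each copy by $\mu_a$ changes the winning probability by at most $a^2\E[N]\le\epsilon$. After this replacement, and outside the event $N>h$, the letters shown coincide with a random word $w$ of law
\[
\Pr[w]=(1-z)(\rho z)^{\#\ls}(\delta z)^{\#\lx},
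\]
where $\#\ls$ and $\#\lx$ count the letters of $w$. Given $\#\ls$, the runs of letters $\lx$ are independent and geometric. In other words, $w$ is a play of the coin game with parameter $\delta z$ and $\#\ls+1$ rounds. The policy constructed above therefore wins on $w$ with probability at most $W_r(\delta z)$.

The word $w$ is longer than $b$ with probability at most $\epsilon$, and it contains no $\lx$ with probability $(1-z)/(1-\rho z)\le\epsilon$. For all other words, the original policy selects the last success with probability at most $\epsilon$ more than the constructed policy. Adding up the errors, the original policy wins with probability at most $W_r(\delta)+6\epsilon$. The same bound holds for some fixed value of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i), let $m=|D|$, let $\delta=1/(m+1)$, and let $\lambda$ be uniform on the unit vectors. Let $Z^a$ be i.i.d.\ with success probability $p=a/(m+1)$. The law $\mu_a$ has more mass than the law of $(X,Y)$ only at the $m+1$ outcomes with a single one. Hence, the distance is $(m+1)p(1-(1-p)^m)\le(m+1)mp^2\le a^2$.

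For (ii), let $U$ be uniform on $\Z/q\Z$ and consider the stationary process $\one[U+t\in A]$. Its outcome today is a success if and only if $U\in A$, and its sample vector is nonzero if and only if $U\in A+D$. These events are disjoint. Let $Z^a$ be this process with probability $aq/(|A|+|A+D|)$ and the zero process otherwise. Then $(X,Y)$ has exactly the law $\mu_a$ with $\delta=|A|/(|A|+|A+D|)$ and a distribution $\lambda$ that does not depend on $a$.

In both cases, Lemma~\ref{lem:ramsey} gives the bound.
\end{proof}

Theorems~\ref{thm:multi} and~\ref{thm:upper}(i) together show that $m$ consecutive days and $m$ independent samples have the same optimal guarantee $W_r(1/(m+1))$. The values quoted in the introduction follow from \eqref{eq:dp}.

\section{General schedule model}\label{sec:general}
\subsection{Exact values}
If $Z$ is stationary, then so is $(Z(bt))_{t\in\Z}$, and a policy may always ignore samples. Hence, Theorem~\ref{thm:multi} implies that
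\begin{equation}\label{eq:sub}
V_r(D)\ge W_r(1/(k+1))\qquad\text{whenever }\{b,2b,\dots,kb\}\subseteq D.
\end{equation}
In the other direction, Theorem~\ref{thm:upper}(ii) also applies to a finite set $A\subseteq\Z$ that is disjoint from $A+D$, by taking $q$ larger than the diameter of $A\cup(A+D)$.

\begin{thm}\label{thm:AP}
Let $|D|=m$. If $D=\{b,2b,\dots,mb\}$ for some $b$, then $V_1(D)=(m/(m+1))^{m+1}$. Otherwise,
\[
V_1(D)\le W_1\Bigl(\frac2{2m+1}\Bigr)<\Bigl(\frac m{m+1}\Bigr)^{m+1}.
\]
\end{thm}
\begin{proof}
The first statement follows from \eqref{eq:sub} and Theorem~\ref{thm:upper}(i). If $D$ contains all positive differences of its elements, then repeatedly subtracting $b=\min D$ shows that $D=\{b,2b,\dots,mb\}$. So, in the second case, there are $d>d'$ in $D$ with $d-d'\notin D$. The set $A=\{0,d-d'\}$ is disjoint from $A+D$. Moreover, $|A+D|\le2m-1$, because $d$ lies in both $D$ and $D+(d-d')$. Theorem~\ref{thm:upper}(ii) and the strict monotonicity of $W_1$ give the result.
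\end{proof}

For some schedules, the days outside a progression add nothing at all to the guarantee.

\begin{thm}\label{thm:stale}
For all positive integers $r,b,k$ and all $m\ge2$,
\[
V_r(\{b,b+1,\dots,kb\})=W_r\Bigl(\frac1{k+1}\Bigr)\qquad\text{and}\qquad V_r(\{1,2,4,\dots,2^{m-1}\})=W_r\Bigl(\frac13\Bigr).
\]
\end{thm}
\begin{proof}
Both lower bounds follow from \eqref{eq:sub}. For the first upper bound, take $A=\{0,\dots,b-1\}\subseteq\Z$. Then $A+D=\{b,\dots,kb+b-1\}$ has $kb$ elements. For the second, take $A=\{0\}\subseteq\Z/3\Z$, for which $A+D=\{1,2\}$.
\end{proof}

\subsection{Polynomial schedules}
The squares contain no pair $\{b,2b\}$, so \eqref{eq:sub} gives only $1/4$ for them. We now show that they nevertheless approach $1/e$. For an instance with success probabilities $p=(p_1,\dots,p_n)$, let $\OPT(p)$ be the winning probability of Bruss's policy, which knows $p$ and uses no samples. There is an index $\tau^*$ such that $\OPT(p)$ is the probability of exactly one success among $X_{\tau^*},\dots,X_n$~\cite{B00}, and $\OPT(p)\ge1/e$ if $Q=0$~\cite{B03}.

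\begin{thm}\label{thm:poly}
Let $P$ be a nonconstant polynomial with integer coefficients that is positive on the positive integers, and let $D_m=\{P(1),\dots,P(m)\}$.
\begin{enumerate}
\item[(i)] If $P$ has no root modulo some $q$, then $V_1(D_m)\le(1-1/q)^q<1/e$ for all $m$.
\item[(ii)] If $P$ has a root modulo every positive integer, then for every $\epsilon>0$ there are an $m$ and a policy with one selection and schedule $D_m$ that wins with probability at least $\OPT(p)-\epsilon$ on every instance. In particular, $V_1(D_m)\to1/e$.
\end{enumerate}
\end{thm}

For (ii), we forecast each trial by a randomly weighted average of its samples. The forecast need not be accurate, but it is nearly calibrated. It is essential that the error is proportional to the success probability, since otherwise the errors would accumulate over the $n$ trials.

\begin{lemma}\label{lem:calib}
Suppose that $P$ has a root modulo every positive integer, and let $\eta>0$. There are an $m$ and a random probability vector $\alpha=(\alpha_d)_{d\in D_m}$ with the following property. For every stationary binary process $Z$ independent of $\alpha$, the forecast $f=\sum_d\alpha_dZ(-d)$ satisfies
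\[
\bigl|\E[(X-f)\varphi(f)]\bigr|\le\eta\ell\Pr[X=1]
\]
for every $\ell$-Lipschitz function $\varphi\colon[0,1]\to\mathbb R$.
\end{lemma}
\begin{proof}
For a finitely supported probability vector $\alpha$ on $\{P(1),P(2),\dots\}$ and $\theta\in\mathbb R/\Z$, let
\[
\hat\alpha(\theta)=\sum_d\alpha_de^{2\pi\mathrm id\theta},\qquad
\kappa_\alpha(\theta)=|\hat\alpha(\theta)|^2\sum_d\alpha_d\,|1-e^{2\pi\mathrm id\theta}|^2
=2|\hat\alpha(\theta)|^2\bigl(1-\operatorname{Re}\hat\alpha(\theta)\bigr).
\]
Note that $0\le\kappa_\alpha\le4$. We claim that some finite convex combination of the functions $\kappa_\alpha$ is everywhere less than $\eta^2$. Otherwise, we can separate their convex hull from the open convex set of continuous functions that are everywhere less than $\eta^2$. The Hahn--Banach and Riesz theorems then give a probability measure $\sigma$ with $\int\kappa_\alpha\,d\sigma\ge\eta^2$ for all $\alpha$.

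Choose $q$ so that the rationals that are not multiples of $1/q$ have $\sigma$-measure at most $\eta^2/8$. Choose $k_0\ge1$ with $q\mid P(k_0)$, and let $\alpha^{(L)}$ be the law of $P(k_0+qk)$ for $k$ uniform in $[L]$. At multiples of $1/q$, we have $\hat\alpha^{(L)}=1$ and hence $\kappa_{\alpha^{(L)}}=0$. At every irrational $\theta$, Weyl's equidistribution theorem~\cite{W16} gives $\hat\alpha^{(L)}(\theta)\to0$. By dominated convergence, $\limsup_L\int\kappa_{\alpha^{(L)}}\,d\sigma\le\eta^2/2$, a contradiction. The claim yields an $m$ and a random $\alpha$ on $D_m$ with $\E[\kappa_\alpha(\theta)]\le\eta^2$ for all $\theta$.

Let $p=\Pr[X=1]$. By Herglotz's theorem, there is a measure $\sigma_Z$ on $\mathbb R/\Z$ of total mass $p$ with $\E[Z(t)Z(0)]=\int e^{2\pi\mathrm it\theta}\,d\sigma_Z$. Fix $\alpha$ and put $f_t=\sum_d\alpha_dZ(t-d)$, so that $f=f_0$. Stationarity gives $\E[X\varphi(f_0)]=\E[Z(-d)\varphi(f_{-d})]$ for each $d$. Hence, by the Cauchy--Schwarz inequality,
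\begin{align*}
\bigl|\E[(X-f)\varphi(f)]\bigr|
&=\Bigl|\sum_d\alpha_d\,\E\bigl[Z(-d)\bigl(\varphi(f_{-d})-\varphi(f_0)\bigr)\bigr]\Bigr|\\
&\le\ell\sqrt p\,\Bigl(\sum_d\alpha_d\,\E[(f_{-d}-f_0)^2]\Bigr)^{1/2}
=\ell\sqrt p\,\Bigl(\int\kappa_\alpha\,d\sigma_Z\Bigr)^{1/2}.
\end{align*}
Averaging over $\alpha$ and using Jensen's inequality completes the proof.
\end{proof}

We also use the Dvoretzky--Kiefer--Wolfowitz inequality in the form given by Massart~\cite{M90}. For $M$ independent draws of a real random variable, the uniform distance between the empirical and the true distribution functions exceeds $t$ with probability at most $2e^{-2Mt^2}$. In particular, its mean is at most $2/\sqrt M$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
For (i), take $A=\{0\}\subseteq\Z/q\Z$. It is disjoint from $A+D_m$, and $|A+D_m|\le q-1$. Theorem~\ref{thm:upper}(ii) and Lemma~\ref{lem:game} give $V_1(D_m)\le W_1(1/q)=(1-1/q)^q$.

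For (ii), choose an integer $M$, then $\Lambda>1$, and then $\eta>0$ so that each of
\[
\frac4{\sqrt M},\qquad\frac{M(\Lambda+1)}{(\Lambda-1)^2},\qquad2^MM\eta(\Lambda+1)
\]
is at most $\epsilon/3$. Take $m$ from Lemma~\ref{lem:calib}. The policy computes a forecast $f_i$ for each trial, using independent weight vectors. It then generates $M$ \emph{synthetic sequences} in $\{0,1\}^n$, whose $i$th entries are Bernoulli variables with mean $f_i$, all independent given the forecasts. Let $\hat\tau\in[n]$ be the largest index that maximizes the fraction of synthetic sequences with exactly one success from that index on. The policy selects the first success from $\hat\tau$ on.

We first analyze an ideal experiment, in which $(X_1,\dots,X_n)$ is replaced by one more synthetic sequence. A sequence has exactly one success from $\tau$ on if and only if its last success is at or after $\tau$ and its second last success is not. Here, a missing success is given the index $0$. Conditionally on the forecasts, we apply the Dvoretzky--Kiefer--Wolfowitz inequality to these two indices. It shows that the empirical fractions differ from the true probabilities by at most $4/\sqrt M$ in expectation, uniformly in $\tau$. The forecasts are independent and $\E[f_i]=p_i$, so each synthetic sequence has the same unconditional law as $(X_1,\dots,X_n)$. The empirical fraction at $\tau^*$ therefore has mean $\OPT(p)$, and the fraction at $\hat\tau$ is at least as large. Hence, the ideal winning probability is at least $\OPT(p)-\epsilon/3$.

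Next, we restrict attention to a suffix of bounded total probability. Let $J$ be the shortest suffix of $[n]$ with $\sum_{i\in J}p_i\ge\Lambda$, or $J=[n]$ if there is none. Then $\sum_{i\in J}p_i\le\Lambda+1$. Let $\mathcal E$ be the event that $J=[n]$ or that each of the $M$ synthetic sequences has at least two successes in $J$. By Chebyshev's inequality and a union bound, $\Pr[\mathcal E]\ge1-\epsilon/3$. On $\mathcal E$, all indices before $J$ have fraction zero, so $\hat\tau$ lies in $J$ and is determined by the entries in $J$. Thus, the event that $\mathcal E$ holds and the policy wins depends only on the outcomes and the synthetic entries in $J$. Its ideal probability is at least $\OPT(p)-2\epsilon/3$.

Finally, we compare the two experiments. For $y\in\{0,1\}^M$ with $|y|$ ones, the function $\varphi_y(f)=f^{|y|}(1-f)^{M-|y|}$ is $M$-Lipschitz. The probability that trial $i$ succeeds and has synthetic entries $y$ is $\E[X_i\varphi_y(f_i)]$ in the real experiment and $\E[f_i\varphi_y(f_i)]$ in the ideal one. The synthetic entries alone have the same law in both. By Lemma~\ref{lem:calib}, the total variation distance for trial $i$ is therefore
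\[
\sum_y\bigl|\E[(X_i-f_i)\varphi_y(f_i)]\bigr|\le2^MM\eta p_i.
\]
The trials are independent in both experiments, so the distance for all trials in $J$ together is at most $2^MM\eta(\Lambda+1)\le\epsilon/3$. The policy thus wins with probability at least $\OPT(p)-\epsilon$.

Since $V_1(D_m)$ is nondecreasing in $m$ and less than $1/e$ by Theorem~\ref{thm:upper}(i), it converges to $1/e$.
\end{proof}

\end{document}
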